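# On the optimal second order risk of convolution type kernel regression estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely the mean squared error of an ideal kernel smoother can be matched under an unknown random design. The regression function has integer Hölder smoothness $k\ge2$ and the bandwidth is of order $n^{-1/(2k+1)}$. The variance function and the design density are bounded away from zero and have smoothness $k/2$ and $\beta\ge0$. We normalize the excess risk by a polynomial in the Hölder norm of the regression function. At an interior point, and for a class of smooth polynomial kernels, its minimax value over all estimators has exact order $n^{-\alpha(\beta)}$. The exponent is explicit, has three regimes, and is attained by convolving the kernel with piecewise polynomial fits.

For $k=2$ the exponent rises from $36/25$, for a design density without any smoothness, to $8/5$. Herrmann obtained $4/3$ for $\beta=3$. In that case her kernel quantile estimator itself reaches the optimal exponent $47/30$ at interior points, if the regression kernel is smooth enough and the quantile kernel has order twelve.

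## 1 Introduction

Let $(T_1,Y_1),\dots,(T_n,Y_n)$ be an independent sample from the distribution of $(T,Y)$, numbered so that $T_1\le\dots\le T_n$. The variable $T$ has density $f$ and distribution function $F$ on $[0,1]$. With $r(x)=E(Y|T=x)$ and $\sigma^2(x)=Var(Y|T=x)$ we have the model

$$Y_i=r(T_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

A convolution type estimator smooths a rough preliminary fit $\tilde r$ with a kernel $K$ of order $k$ and a bandwidth $h$:

$$\hat r(t)=\int\kappa(x)\tilde r(x)\,dx,\qquad \kappa(x)=\frac1hK\Big(\frac{t-x}h\Big). \tag{1.1}$$

The risk at which it aims is

$$MSE_0=B_0^2+V_0,\qquad B_0=\int\kappa r-r(t),\qquad V_0=\frac1n\int\frac{\kappa^2\sigma^2}{f}. \tag{1.2}$$

This is the exact risk of the kernel smoother in white noise of local variance $\sigma^2/(nf)$. Its leading terms are those familiar from local polynomial regression (Fan, 1993).

Gasser and Müller (1979) take a step function for $\tilde r$, which under random design multiplies the variance by $3/2$. Remedies were given by Chu and Marron (1991), Jones, Davies and Park (1994), Kneip and Engel (1996) and Hall and Turlach (1997). They restore (1.2) to first order.

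Herrmann (1996) went on to second order. She places the steps at kernel quantile estimates with a second bandwidth $g$, and assumes $r\in C^k$, $\sigma^2\in C^2$ and $F^{-1}\in C^4$. Her Corollary gives the risk, apart from terms not involving $g$, up to $O(n^{-(9k+2)/(6k+3)})$ for a quantile kernel of order two. For order four her bound is weaker, with exponent $(13k+6)/(10k+5)$, and the expansion is left open.

Here we find the best possible exponent. Let $\beta$ be the smoothness of $f$, so that Herrmann's assumptions correspond to $\beta=3$. Put $\beta_0=2k^2/(4k+1)$ and

$$\alpha(\beta)=\frac{4k+1-\theta(\beta)}{2k+1},\qquad
\theta(\beta)=\begin{cases}(4k+1)/(2k+1),&0\le\beta\le\beta_0,\\ (3k+1)/(k+\beta+1),&\beta_0\le\beta\le2k,\\ 1,&\beta\ge2k.\end{cases} \tag{1.3}$$

Under the conditions of Section 2, and for polynomial kernels, an estimator of the form (1.1) exceeds $MSE_0$ by at most $O(n^{-\alpha(\beta)})$. If $t$ is interior, $K$ has smoothness $k$ and $K(0)>\int K^2$, then no estimator, linear or not, achieves a smaller order in the minimax sense (2.1). Already $\alpha(0)$ exceeds Herrmann's exponents for every $k\ge2$, although it needs no continuity of $f$. The reason is that a rough design lowers the variance of our estimator, which offsets the additional bias. For $k>4$ we require more smoothness of $\sigma^2$ than she does.

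Several ingredients are known from the estimation of functionals.

- That a plug-in series estimator has a bias of product form is due to Newey (1994). Newey and Robins (2018) derive fast remainder rates from it, and our Lemma 1 is a calculation of this kind.
- Holzmann and Meister (2024) integrate piecewise polynomial fits without smoothness of the design density, with risk bounds up to constant factors. Hirshberg, Maleki and Zubizarreta (2019) compare balancing weights with inverse density weights.
- Our lower bound combines one-dimensional subproblems (Donoho and Liu, 1991; Fan, 1993), the van Trees inequality (Gill and Levit, 1995), and joint perturbations of two unknown functions as in Robins et al. (2009).

To our knowledge the exponents (1.3) and their optimality are new.

Section 2 states the assumptions and describes the estimators. Section 3 proves the upper and lower bounds and collects them in a corollary. The auxiliary calculations are in the Appendix.

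## 2 Convolution type methods and their excess risk

For $\gamma=l+\gamma'$ with an integer $l\ge0$ and $0<\gamma'\le1$, let $|\phi|_\gamma$ be the maximum of the sup norms of $\phi,\dots,\phi^{(l)}$ and of the $\gamma'$-Hölder constant of $\phi^{(l)}$. Let $|\phi|_0=\sup|\phi|$. Fix an integer $k\ge2$ and a number $\Lambda\ge2$. The class $\mathcal P_\beta$ consists of all distributions of $(T,Y)$ with

$$f\ge\Lambda^{-1},\quad \sigma^2\ge\Lambda^{-1},\quad |f|_\beta\le\Lambda,\quad |\sigma^2|_{k/2}\le\Lambda,\quad R:=|r|_k<\infty .$$

Boundary kernels are admitted. We always assume that $\kappa$ vanishes outside an interval $W\subset[0,1]\cap[t-2h,t+2h]$ of length at least $h$, and that

$$|\kappa|\le C/h,\qquad \int\kappa(x)(x-t)^j\,dx=\delta_{0,j}\quad(0\le j<k).$$

Hence $|B_0|\le CRh^k$. We call the kernel *polynomial* if $\kappa$ agrees on $W$ with a polynomial of degree at most some fixed $p$. Throughout,

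$$h\asymp n^{-1/(2k+1)},\qquad h^2\le g\le h,\qquad m=ng .$$

Thus $1/(nh)\asymp h^{2k}$, and $g=h^{\theta(\beta)}$ gives $h^{2k}/m\asymp n^{-\alpha(\beta)}$. All bounds hold for sufficiently large $n$, with positive constants $c,C$ that are uniform over the class.

The *excess* of an estimator at $t$, and its minimax value, are

$$\mathcal E(\hat r)=E\{\hat r(t)-r(t)\}^2-MSE_0,\qquad
\mathcal E_n^*(\beta)=\inf_{\hat r}\sup_{\mathcal P_\beta}\frac{\mathcal E(\hat r)}{1+R^4}. \tag{2.1}$$

The expectation is unconditional, and the infimum extends over all estimators. The normalization is used because no bound on $R$ is imposed.

### 2.1 Step functions based on quantile estimators

Let $K_s$ be a symmetric, continuously differentiable kernel of order $k_s$ with support $[-1,1]$. For a kernel $\phi$ write $\phi_g=\phi(\cdot/g)/g$. Put $Q_n(u)=T_i$ for $|(n+1)u-i|<1/2$, put $Q_n=0$ elsewhere, and let $\hat Q=(K_s)_g*Q_n$. Within distance $g$ of the endpoints, $K_s$ is replaced by uniformly bounded boundary kernels of mass one with support in $[-2,2]$. Herrmann's estimator is

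$$\hat r_Q(t)=\sum_{i=1}^nY_i\int_{a_i}^{b_i}\kappa,\qquad a_i=\hat Q\Big(\frac{i-1/2}{n+1}\Big),\quad b_i=\hat Q\Big(\frac{i+1/2}{n+1}\Big),$$

where the integrals are oriented.

### 2.2 Piecewise polynomial fits

Cover $W$ by disjoint subintervals of $[0,1]$ with lengths in $[g/2,g]$, called blocks. They may come from a partition of $[0,1]$ that does not depend on $t$, or they may subdivide $W$.

On a block $I$, let $\Phi$ be the vector of Legendre polynomials of degree at most $j$, orthonormal for the uniform distribution on $I$. Put

$$\hat G=\frac1{n|I|}\sum_{T_i\in I}\Phi(T_i)\Phi(T_i)^\top,\qquad
\tilde r=\Phi^\top\hat G^{-1}\frac1{n|I|}\sum_{T_i\in I}\Phi(T_i)Y_i\quad\text{on }I.$$

If $\hat G$ has an eigenvalue below $1/n$, put $\tilde r=0$ on $I$ instead. We denote the resulting estimator (1.1) by $\hat r_{[j]}$. The degree $j$ does not depend on $n$.

For rough designs we average over degrees:

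$$\hat r_A=\sum_{j=k-1}^{2k-3}\pi_j\,\hat r_{[j]},\qquad \pi_j=g^{-j}\Big/\sum_{i=k-1}^{2k-3}g^{-i}.$$

These weights serve to control the effect of a nonconstant variance function. For $k=2$ there is only one term, and $\hat r_A$ is the smoothed piecewise linear fit.

### 2.3 Examples

The lower bound needs the condition

$$\operatorname{supp}K\subset[-1,1],\qquad |K|_k<\infty\ \text{ on }\mathbb R,\qquad K(0)>M(K):=\int K^2. \tag{2.2}$$

Polynomial kernels with this property exist for every $k$. Take $K=wP$, where $w(x)=(1-x^2)_+^\nu$ with an integer $\nu\ge k$, and $P$ is the polynomial of degree less than $k$ determined by the moment conditions. Then $|K|_\nu<\infty$ and

$$M(K)<\int wP^2=\int KP=P(0)=K(0).$$

For $k=\nu=2$ this is the biweight kernel.

For $k=2$, formula (1.3) gives the following values. Herrmann's exponent is $4/3$, for $\beta=3$.

| $\beta$ | $[0,8/9]$ | $1$ | $2$ | $3$ | $\ge4$ |
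|---|---|---|---|---|---|
| order of $g$ | $n^{-9/25}$ | $n^{-7/20}$ | $n^{-7/25}$ | $n^{-7/30}$ | $n^{-1/5}$ |
| $\alpha(\beta)$ | $36/25$ | $29/20$ | $38/25$ | $47/30$ | $8/5$ |

## 3 Risk bounds and asymptotically optimal second bandwidth

We begin with the piecewise polynomial fits.

**Proposition 1:** *The following bounds hold uniformly in $t\in[0,1]$.*

*(i) For any choice of blocks, on $\mathcal P_0$,*

$$\mathcal E(\hat r_A)\le C(1+R^4)\,h^{2k}\{m^{-1}+(g/h)^{2k}\}.$$

*(ii) Let the kernel be polynomial, let the blocks subdivide $W$, and let $j\ge p+\lceil\beta\rceil+k$. Then on $\mathcal P_\beta$,*

$$|\mathcal E(\hat r_{[j]})|\le C(1+R^2)\,h^{2k}\{m^{-1}+g^{2\beta}+g^\beta(g/h)^k\}.$$

**Proof of Proposition 1:** We work in $L^2(f\,dx)$ on the union of the blocks that meet $W$. This set has length $O(h)$. Let $\Pi_j$ be the orthogonal projection onto the piecewise polynomials of degree at most $j$, with $\Pi_{-1}=0$. Put

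$$\eta=\kappa/f,\qquad e_j=\eta-\Pi_j\eta,\qquad d_j=h^{1/2}\|e_j\|\le C.$$

For $j\ge k-1$, Lemma 1 gives

$$MSE(\hat r_{[j]})=(B_0-\langle e_j,r\rangle)^2+n^{-1}\|\sigma\Pi_j\eta\|^2+O\big((1+R^2)h^{2k}/m\big).$$

Since $e_j$ is orthogonal to the blockwise Taylor polynomials of $r$, we have $|\langle e_j,r\rangle|\le CRg^kd_j$. The first term is therefore $B_0^2+O(R^2h^kg^kd_j)$.

For the second term we use $V_0=n^{-1}\|\sigma\eta\|^2$ and

$$\|\sigma\Pi_j\eta\|^2-\|\sigma\eta\|^2=-\|\sigma e_j\|^2-2\sum_{i=0}^j\langle\sigma^2(\Pi_i-\Pi_{i-1})\eta,\,e_j\rangle .$$

The function $(\Pi_i-\Pi_{i-1})\eta$ has degree at most $i$ and norm at most $\|e_{i-1}\|$. Subtracting from $\sigma^2$ a piecewise polynomial of degree at most $j-i$ does not change the $i$-th summand. This can be done so as to leave a function bounded by $Cg^{\min(j-i+1,\,k/2)}$. Consequently

$$\mathcal E(\hat r_{[j]})=-\frac{\|\sigma e_j\|^2}n+h^{2k}\,O\Big(\frac{1+R^2}m+d_j\Big\{R^2(g/h)^k+g^{k/2}+\sum_{l=1}^{j+1}g^ld_{j-l}\Big\}\Big). \tag{3.1}$$

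Here $n^{-1}\|\sigma e_j\|^2\asymp h^{2k}d_j^2$. Also $g^{k/2}\le(g/h)^k$, because $g\ge h^2$.

(i) Young's inequality turns (3.1) into

$$h^{-2k}\mathcal E(\hat r_{[j]})\le-c\,d_j^2+C\sum_{l=1}^{j+1}g^{2l}d_{j-l}^2+C(1+R^4)\{m^{-1}+(g/h)^{2k}\}.$$

By convexity, $\mathcal E(\hat r_A)\le\sum_j\pi_j\mathcal E(\hat r_{[j]})$. It remains to deal with the terms $\pi_jg^{2l}d_{j-l}^2$.

If $j-l\ge k-1$, such a term equals $g^l\pi_{j-l}d_{j-l}^2$. For small $g$ all these terms are absorbed by $-c\sum_j\pi_jd_j^2$.

If $j-l<k-1$, then $l\ge j-k+2$. Since $\pi_j\le g^{2k-3-j}$, the term is at most $Cg^{j+1}\le Cg^k\le C(g/h)^{2k}$. This proves (i).

(ii) On each block $\kappa$ is a polynomial, and $1/f$ is within $Cg^\beta$ of a polynomial of degree at most $\lceil\beta\rceil$. Hence $d_i\le Cg^\beta$ for $i\ge j-k$. The sum in (3.1) is then $O(g^{\beta+1}+g^{k+1})$, and (ii) follows. □

Part (ii) has a version for blocks that do not depend on $t$. Suppose that $|\kappa^{(i)}|\le C_ih^{-1-i}$ on $[0,1]$ for all $i$, and that $g=h^\theta$ with $\theta>1$. On any block, $\kappa$ is then within $Ch^{-1}g^\beta$ of a Taylor polynomial of fixed degree. The same proof therefore applies for sufficiently large $j$.

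We turn to the kernel quantile estimator. Its quantile bias enters the risk through integrals against smooth functions. For this reason it pays to choose $k_s$ larger than the smoothness of $F^{-1}$.

**Proposition 2:** *Let $k=2$ and let $t\in(0,1)$ be fixed. Let $K$ have support $[-1,1]$ and satisfy $|K|_\nu<\infty$ on $\mathbb R$.*

*(a) Let $\beta\in\{1,2,3\}$, $\nu=\lceil7/(4-\beta)\rceil$, $k_s\ge\beta+1+\nu$ and $g=h^{7/(3+\beta)}$. Then $|\mathcal E(\hat r_Q)|\le C(1+R^2)n^{-\alpha(\beta)}$ on $\mathcal P_\beta$.*

*(b) Let $\beta=3$, $\nu=2$, $k_s=4$ and $g=h^{7/5}$. Then $|\mathcal E(\hat r_Q)|\le C(1+R^2)n^{-38/25}$ on $\mathcal P_3$.*

Part (b) concerns Herrmann's fourth order quantile kernel and her bandwidth. It replaces her exponent $32/25$ by the one that her formal expansion suggests.

**Proof of Proposition 2:** In both cases we have to show that the excess is $O((1+R^2)h^4/m)$. Write $Q=F^{-1}$, $q=Q'$ and $L=K_s$, and let $D_0=L_g*Q-Q$ near $F(t)$. The weak derivative $Q^{(\beta+1)}$ is bounded. Define

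$$L_1(x)=1_{\{x\ge0\}}-\int_{-\infty}^xL,\qquad L_{j+1}(x)=\int_{-\infty}^xL_j .$$

For $j\le k_s$ the function $L_j$ is bounded, vanishes outside $[-1,1]$, and is orthogonal to polynomials of degree less than $k_s-j$. Integration by parts gives

$$\phi-L_g*\phi=g^j(L_j)_g*\phi^{(j)}. \tag{3.2}$$

Thus $D_0=O(g^{\beta+1})$ and $D_0'=O(g^\beta)$. In both cases $g^{2\beta}\le C/m$. With $\rho=(g/n)^{1/2}=gm^{-1/2}$ we therefore have

$$D_0=O(\rho),\qquad D_0'=O(m^{-1/2}),\qquad \rho\le Ch^3,\qquad m^{-1/2}\le Ch. \tag{3.3}$$

*Deterministic terms.* Put

$$\chi_0=(\kappa r')(Q)\,q,\qquad \chi_1=(\sigma^2\kappa^2)(Q)\,q,\qquad \chi_2=(\sigma^2\kappa\kappa')(Q)\,q^2 .$$

Let $\omega_l(\chi)$ be the largest uniform distance of $\chi$, on an interval of length $2g$, from the polynomials of degree less than $l$. Let $\omega_0(\chi)=\sup|\chi|$. Freezing the Lipschitz factors, linearizing $Q$ inside $\kappa$ and expanding $\kappa$ gives, for $l\le\nu$,

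$$\omega_l(\chi_0)\le CRh^{-1}\{g+(g/h)^l\},\qquad \omega_l(\chi_1)\le Ch^{-2}\{g+(g/h)^l\}.$$

Also $\omega_l(\chi_2)\le Ch^{-3}(g/h)^l$ for $l=0,1$. The three functions are supported on an interval of length $O(h)$, so (3.2) yields for each of them

$$\Big|\int\chi D_0\Big|\le Chg^{\beta+1}\omega_{k_s-\beta-1}(\chi),\qquad \Big|\int\chi D_0'\Big|\le Chg^{\beta}\omega_{k_s-\beta}(\chi).$$

We claim that

$$\Big|\int\chi_0D_0\Big|\le\frac{CRh^2}m,\quad \Big|\int\chi_1D_0'\Big|+\Big|\int\chi_2D_0\Big|\le\frac C{hm},\quad g^2\omega_{k_s-1}(\chi_0)^2\le\frac{CR^2}{h^2m}. \tag{3.4}$$

In case (a) we have $(g/h)^\nu\le g$. The three left sides are then at most constant multiples of

$$Rg^{\beta+2},\qquad g^{\beta+1}h^{-1}+g^{\beta+2}h^{-3},\qquad R^2g^4h^{-2}.$$

Now use $1/m\asymp g^{\beta+2}h^{-2}$, $g\ge h^2$ and $g^4\le C/m$. In case (b) the corresponding bounds are $Rg^4$, $g^4h^{-2}$ and $R^2g^6h^{-6}$, while $1/m\asymp g^4h^{-2}$. This proves (3.4).

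*Conditional variance.* We use the cell length $\Delta$, the cell displacement $D$ and formula (A.1) of Appendix A.2. In the integrals over $u$ below, the functions $\kappa$, $\sigma^2$, $r$ and their derivatives are evaluated at $x=Q(u)$. Taylor expansion gives

$$\int_{D-\Delta/2}^{D+\Delta/2}\kappa(x+z)\,dz=\Delta\big\{\kappa+\kappa'D+O(h^{-3}(D^2+\Delta^2))\big\}.$$

By (A.1) and Lemma 2 it follows that

$$E\,Var(\hat r_Q|T_1,\dots,T_n)=\frac1n\int\sigma^2\big\{\kappa^2E[(n\Delta)^2]+2\kappa\kappa'E[(n\Delta)^2D]\big\}\,du+O\Big(\frac{\rho^2}{nh^3}\Big).$$

Lemma 2 and (3.3) also give

$$E[(n\Delta)^2]=q^2+2qD_0'+O(m^{-1}),\qquad E[(n\Delta)^2D]=q^2D_0+O(n^{-1}).$$

We have $V_0=n^{-1}\int\sigma^2\kappa^2q^2\,du$ and $\rho^2/h^2\le1/m$. Hence the expected conditional variance equals

$$V_0+\frac2n\int(\chi_1D_0'+\chi_2D_0)+O\Big(\frac1{nhm}\Big)=V_0+O(h^4/m). \tag{3.5}$$

*Bias.* Let $S=E(\hat r_Q|T_1,\dots,T_n)-\int\kappa r$. Outside the exceptional event of Appendix A.2, the cells telescope across the support of $\kappa$, so that

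$$S=\sum_i\int_{a_i}^{b_i}\kappa(y)\{r(T_i)-r(y)\}\,dy. \tag{3.6}$$

We have

$$\kappa(x+z)\{r(x)-r(x+z)\}=-r'(\kappa z+\kappa'z^2)+O\big(R(z^2h^{-1}+|z|^3h^{-3})\big).$$

Therefore (A.1) and (3.3) give

$$ES=-\int r'\big\{\kappa\,E[n\Delta D]+\kappa'E[n\Delta(D^2+\Delta^2/12)]\big\}\,du+O(R\rho^2).$$

By Lemma 2 and (3.3),

$$E[n\Delta D]=qD_0+O(g^{2\beta+1}+\rho^2),\qquad E[n\Delta(D^2+\Delta^2/12)]=q^3v_n+O(h\rho^2+g^{2\beta+2}),$$

where $v_n=O(\rho^2)$ does not depend on $u$. Integration by parts shows that

$$\int r'\kappa'q^3\,du=\int\kappa'r'f^{-2}\,dx=O(R).$$

Thus

$$ES=-\int\chi_0D_0+O\big(R(\rho^2+g^{2\beta+1})\big)=O(Rh^2/m).$$

The last step uses (3.4), $\rho^2=g^2/m$ and $g^{2\beta+1}\le g^{\beta+2}\le Ch^2/m$.

Finally, Lemma 3 and (3.4) give $Var\,S\le CR^2h^4/m$. The mean squared error is the sum of $(B_0+ES)^2$, $Var\,S$ and (3.5), which proves the proposition. □

The next result applies to all estimators.

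**Proposition 3:** *Let $t\in(0,1)$ be fixed and let $K$ satisfy (2.2). Then $\mathcal E_n^*(\beta)\ge c\,n^{-\alpha(\beta)}$ for every $\beta\ge0$. This remains true if the errors are known to be standard normal, and if $R^4$ in (2.1) is replaced by any other positive power of $R$.*

**Proof of Proposition 3:** We take standard normal errors. It suffices to find a prior on $\mathcal P_\beta$ under which every moment of $R$ stays bounded and every estimator has average excess at least $c\,n^{-\alpha(\beta)}$. Put

$$\psi(x)=h^kK\Big(\frac{t-x}h\Big),\qquad \zeta\sim N(0,v),\qquad v^{-1}=nh^{2k+1}\{K(0)-M(K)\}.$$

Then $|\psi|_k\le C$ and $v\asymp1$. The number $J=n\int\psi^2+v^{-1}=nh^{2k+1}K(0)$ is of order one, and

$$\frac{\psi(t)^2}J=\frac{K(0)}{nh}=vh^{2k}\{K(0)-M(K)\}^2+\frac{M(K)}{nh}. \tag{3.7}$$

The right side is the average of $MSE_0$ for $f=1$ and $r=\zeta\psi$.

*The case $\beta\ge2k$.* We use this prior. The Bayes risk is $\psi(t)^2E(1/X)$, where $X=\sum_i\psi(T_i)^2+v^{-1}$. Here $EX=J$ and $Var\,X\asymp h^{2k}$. The variable $X$ is a constant plus a sum of independent bounded variables, so $E[(X-J)^2X]\le C\,Var\,X$. By the Cauchy–Schwarz inequality,

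$$E\frac1X-\frac1J=\frac1{J^2}E\frac{(X-J)^2}X\ge\frac{(Var\,X)^2}{J^2E[(X-J)^2X]}\ge ch^{2k}.$$

By (3.7) the average excess is at least $ch^{4k}\asymp n^{-\alpha(\beta)}$.

*The case $\beta<2k$.* Let $\theta=\theta(\beta)>1$ and $g=h^\theta$. Choose disjoint open intervals $I$ of length $g$ that avoid $t$ and on which $\psi\ge h^kK(0)/2$. Their number can be taken of order $h/g$.

On each $I$ choose a smooth, compactly supported function $\varphi_I$ with

$$\int\varphi_I=\int\psi\varphi_I=0,\qquad |\varphi_I|\le1,\qquad \int\varphi_I^2\ge cg,\qquad |\varphi_I^{(j)}|\le C_jg^{-j}.$$

To obtain it, take three disjoint rescaled copies of a fixed bump function. Solve the two linear constraints for their coefficients, and normalize the largest absolute coefficient to one.

For a small constant $\delta>0$ put

$$a=\delta(h/g)^k/m,\qquad b=g^k.$$

The inequalities $\theta(k+\beta+1)\le3k+1$, $\theta(2k+1)\le4k+1$ and $\theta>1$ imply, in this order,

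$$a\le C\delta g^\beta,\qquad ma^2\le C\delta^2,\qquad mb^2\to0. \tag{3.8}$$

Let $\tau(\zeta)=-\frac12\tanh\zeta$. Given $\zeta$, draw independent pairs of signs $(\lambda_I,\mu_I)$ with probabilities $\{1+\tau(\zeta)\lambda_I\mu_I\}/4$, and set

$$f=1+a\sum_I\lambda_I\varphi_I,\qquad r=\zeta\psi+b\sum_I\mu_I\varphi_I .$$

For small $\delta$ these distributions belong to $\mathcal P_\beta$, and $R\le C(1+|\zeta|)$. The perturbations change neither $r(t)=\zeta\psi(t)$ nor $B_0$. The prior mean of $1/f$ is at most $1+2a^2$. By (3.7) and (3.8), the average of $MSE_0$ is therefore at most

$$\frac{K(0)}{nh}\Big(1+\frac{C\delta^2}m\Big). \tag{3.9}$$

Let $\mathcal I(\zeta)$ be the Fisher information about $\zeta$ when the signs are integrated out. Since $\int\varphi_I=0$, the allocation of the observations to the intervals has a distribution that does not depend on $\zeta$ or the signs. Given $\zeta$ and this allocation, the groups of observations are independent, so their informations add.

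The number of observations in $I$ is binomial with mean $m$, and its moment of order $l$ is $O(m^l)$. We apply Lemma 4 to each $I$ and add the information of the remaining observations. Since $-\frac12\le\tau'<0$, this gives

$$\mathcal I(\zeta)\le n\int\psi^2-|\tau'|\,\frac hg\Big[m\,ab\,h^k\{c-Cb(m^{1/2}+ma)\}-Cm^2a^2b^2\Big].$$

Now $mab=\delta h^k$ and $h^{2k+1}/g\asymp1/m$. By (3.8), $b(m^{1/2}+ma)\to0$. Moreover $E|\tau'(\zeta)|\ge c$. For small $\delta$ and large $n$ we obtain

$$E\,\mathcal I(\zeta)+v^{-1}\le J-c\delta/m,$$

with $c$ not depending on $\delta$.

The van Trees inequality (Gill and Levit, 1995) states that in a regular model with prior $N(0,v)$ every estimator satisfies $E(\hat\zeta-\zeta)^2\ge\{E\,\mathcal I(\zeta)+v^{-1}\}^{-1}$. Our model is regular, being a finite mixture of normal shift models with smooth weights bounded away from zero. Every estimator of $\zeta\psi(t)$ thus has average risk at least

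$$\frac{\psi(t)^2}{J-c\delta/m}\ge\frac{K(0)}{nh}\Big(1+\frac{c'\delta}m\Big).$$

Subtract (3.9) and fix $\delta$ small enough. The average excess is at least $c''/(nhm)\asymp n^{-\alpha(\beta)}$. □

It remains to choose $g$. In Proposition 1 (i) the two terms balance at $g=h^{\theta(0)}$. In part (ii), for $\beta_0\le\beta\le2k$, the terms $1/m$ and $g^\beta(g/h)^k$ balance at $g=h^{\theta(\beta)}$. The remaining requirement $g^{2\beta}\le C/m$ reads

$$(3k+1)(2\beta+1)\ge(2k+1)(k+\beta+1),$$

which is the same as $\beta\ge\beta_0$. For $\beta\ge2k$ and $g=h$ all three terms are $O(1/m)$. Since $\mathcal P_\beta\subset\mathcal P_0$, we arrive at the main result.

**Corollary:** *Assume the conditions at the beginning of Section 2, and let $g=h^{\theta(\beta)}$.*

*(i) For $0\le\beta\le\beta_0$, on $\mathcal P_\beta$,*

$$MSE(\hat r_A(t))\le MSE_0+C(1+R^4)\,n^{-2k(4k+1)/(2k+1)^2}.$$

*(ii) For $\beta\ge\beta_0$, with a polynomial kernel and with blocks and degree as in Proposition 1 (ii), on $\mathcal P_\beta$,*

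$$|MSE(\hat r_{[j]}(t))-MSE_0|\le C(1+R^2)\,n^{-\alpha(\beta)}.$$

*Both bounds are uniform in $t\in[0,1]$. They therefore carry over to the mean integrated squared error with any nonnegative integrable weight function.*

*(iii) For fixed $t\in(0,1)$, every polynomial kernel satisfying (2.2), and every $\beta\ge0$,*

$$\mathcal E_n^*(\beta)\asymp n^{-\alpha(\beta)}.$$

*For $k=2$ and $\beta\in\{1,2,3\}$ this order is also attained by $\hat r_Q$, under the kernel conditions of Proposition 2 (a).*

The lower bound concerns the pointwise criterion (2.1). We make no optimality claim for the integrated risk or for a fixed Hölder ball. The optimal $g$ depends on $\beta$ when $\beta>\beta_0$, whereas the estimator in (i) needs no knowledge of $\beta$, $\Lambda$ or $R$.

## A Appendix

We write $O_*(x)$ for a random quantity whose $L^l$ norm is at most $C_lx$ for every finite $l$.

### A.1 On piecewise least squares fits

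**Lemma 1:** *With the notation of the proof of Proposition 1, for $j\ge k-1$ and on $\mathcal P_0$,*

$$MSE(\hat r_{[j]})=(B_0-\langle e_j,r\rangle)^2+n^{-1}\|\sigma\Pi_j\eta\|^2+O\big((1+R^2)h^{2k}/m\big).$$

**Proof of Lemma 1:** There are $O(h/g)$ relevant blocks. On a block $I$ put

$$y=\int_I\kappa\Phi,\qquad G=E\hat G,\qquad \hat H=\frac1{n|I|}\sum_{T_i\in I}(\sigma^2\Phi\Phi^\top)(T_i),\qquad H=E\hat H .$$

Then $|\Phi|\le C$ and $|y|\le Cg/h$. The eigenvalues of $G$ lie in $[\Lambda^{-1},\Lambda]$, and $\Pi_j\eta=|I|^{-1}\Phi^\top G^{-1}y$ on $I$.

Bernstein's inequality shows that $\hat G-G$ and $\hat H-H$ are $O_*(m^{-1/2})$. It also shows that $\|\hat G-G\|\le1/(2\Lambda)$ on all blocks, except on an event of probability at most $Cne^{-cm}$. The weights of the estimator are always $O(n)$, and $m\ge cn^{3/5}$. Hence this event contributes only $O((1+R^2)n^{-3})$ to the expectations below. The following identities refer to its complement.

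The conditional variance is $\sum_I(n|I|)^{-1}y^\top\hat G^{-1}\hat H\hat G^{-1}y$. Expand $\hat G^{-1}\hat H\hat G^{-1}$ at $(G,H)$. The linear term has mean zero, and the remainder is $O(\|\hat G-G\|^2+\|\hat H-H\|^2)$. The expected conditional variance is therefore

$$\sum_I\frac{y^\top G^{-1}HG^{-1}y}{n|I|}+O\Big(\sum_I\frac{|y|^2}{m^2}\Big)=\frac{\|\sigma\Pi_j\eta\|^2}n+O\Big(\frac1{nhm}\Big).$$

Next let $r^\perp=r-\Pi_jr$. Since $\Pi_j$ is bounded in the sup norm, $|r^\perp|\le CRg^k$. The vector

$$z=\frac1{n|I|}\sum_{T_i\in I}\Phi(T_i)r^\perp(T_i)$$

has mean zero and is $O_*(Rg^km^{-1/2})$. The conditional bias equals $B_0-\langle e_j,r\rangle+S_1+S_2$, where

$$S_1=\sum_Iy^\top G^{-1}z=\frac1n\sum_i(r^\perp\,\Pi_j\eta)(T_i),\qquad S_2=\sum_Iy^\top(\hat G^{-1}-G^{-1})z .$$

We have $ES_1=0$ and $ES_1^2\le CR^2g^{2k}/(nh)$. Since $\sum_I|y|\le C$, Minkowski's inequality gives $S_2=O_*(Rg^k/m)$. Squaring the conditional bias and using $|B_0-\langle e_j,r\rangle|\le CRh^k$ completes the proof. □

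### A.2 On smoothed order statistics

We keep the assumptions and notation of Proposition 2 and its proof. Extend $Q$ and $r$ to $\mathbb R$ by their tangents at the endpoints, and put $U_i=F(T_i)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|U_i-i/(n+1)|\le h$ except on an event of probability at most $2e^{-cnh^2}$. All weights are polynomially bounded in $n$, so this exceptional event is negligible. On its complement, $a_i$ and $b_i$ lie within $Ch$ of $Q(i/(n+1))$. A cell can then meet the support of $\kappa$ only if $U_i$ and $i/(n+1)$ belong to

$$\mathcal U=\{u:|u-F(t)|\le C'h\}.$$

Such cells involve no boundary kernels. For them

$$b_i=\sum_jw_jT_{i+j},\qquad a_i=\sum_jw_{j+1}T_{i+j},\qquad w_j=\int_{(j-1)/(n+1)}^{j/(n+1)}L_g .$$

The sequences $\bar w_j=(w_j+w_{j+1})/2$ and $w_j'=w_j-w_{j+1}$ vanish for $|j|>m+3$. The first is even and the second is odd. Moreover

$$\sum\bar w_j=1,\qquad \sum|\bar w_j|\le C,\qquad \sum|w_j'|\le C/m.$$

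Place the $U_i$ on a circle of length one and select one of them at random. Its position $u$ is uniform and independent of the signed arc distances $V_j$ to its $j$-th neighbours, where $V_0=0$. The family $(V_j)$ has the same distribution as $(-V_{-j})$. For $j\ge1$, $V_j$ has the Beta$(j,n-j)$ distribution. Hence $EV_j=j/n$ and $V_j-j/n=O_*(\rho)$ for $|j|\le m+3$. Define

$$\Delta=\sum_jw_j'Q(u+V_j),\qquad D=\sum_j\bar w_jQ(u+V_j)-Q(u).$$

For $u\in\mathcal U$ and outside the exceptional event, these neighbours on the circle are the neighbours in $[0,1]$. Up to a negligible error, a polynomially bounded function $\Psi$ therefore satisfies

$$E\sum_{U_i\in\mathcal U}\Psi\Big(T_i,\;b_i-a_i,\;\frac{a_i+b_i}2-T_i\Big)=n\int_{\mathcal U}E\,\Psi(Q(u),\Delta,D)\,du. \tag{A.1}$$

**Lemma 2:** *Uniformly for fixed $u\in\mathcal U$:*

*(i) $ED=D_0+O(\rho^2)$ and $E(n\Delta)=q+D_0'+O(n^{-1})$.*

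*(ii) $D-ED=O_*(\rho)$ and $n\Delta-E(n\Delta)=O_*(m^{-1/2})$.*

*(iii) $Cov(n\Delta,D)=O(\rho^2)$ and $Var\,D=q^2v_n+O(g\rho^2)$, where $v_n=O(\rho^2)$ does not depend on $u$.*

**Proof of Lemma 2:** Put $\tilde Q(z)=Q(u+z)-Q(u)-q(u)z$, $D^\circ=\sum\bar w_jV_j$ and $\Delta^\circ=\sum w_j'V_j$. Then

$$D=qD^\circ+\sum\bar w_j\tilde Q(V_j),\qquad \Delta=q\Delta^\circ+\sum w_j'\tilde Q(V_j).$$

The reflection $(V_j)\mapsto(-V_{-j})$ changes the sign of $D^\circ$ and leaves $\Delta^\circ$ unchanged. Hence $ED^\circ=0$ and $Cov(\Delta^\circ,D^\circ)=0$. Also $E\Delta^\circ=1/n$.

Since $\tilde Q'$ is Lipschitz and vanishes at zero,

$$E\tilde Q(V_j)=\tilde Q(j/n)+O(\rho^2),\qquad \tilde Q(V_j)-\tilde Q(j/n)=O_*(g\rho).$$

For the same reason,

$$\sum\bar w_j\tilde Q(j/n)=\int L_g\tilde Q+O(g/n)=D_0+O(\rho^2)$$

and

$$n\sum w_j'\tilde Q(j/n)=\sum w_j\,n\Big\{\tilde Q\Big(\frac jn\Big)-\tilde Q\Big(\frac{j-1}n\Big)\Big\}=\int L_g\tilde Q'+O(n^{-1})=D_0'+O(n^{-1}).$$

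As $n\rho^2/m=1/n$, part (i) follows.

As $n\rho/m=m^{-1/2}$, we further have $D^\circ=O_*(\rho)$, $n\Delta^\circ-1=O_*(m^{-1/2})$ and

$$D-ED=qD^\circ+O_*(g\rho),\qquad n\Delta-E(n\Delta)=q(n\Delta^\circ-1)+O_*(gm^{-1/2}).$$

This proves (ii). It also proves (iii) with $v_n=Var\,D^\circ$, because $g\rho m^{-1/2}=\rho^2$. □

**Lemma 3:** *The variable $S$ from the proof of Proposition 2 satisfies*

$$Var\,S\le CR^2(nhm)^{-1}+Cn^{-1}hg^2\,\omega_{k_s-1}(\chi_0)^2 .$$

**Proof of Lemma 3:** Let $\mathbb U=F(Q_n)$ and $\xi=Q_n-Q$. Uniform order statistics and their differences have beta distributions. Near $F(t)$ this gives $\mathbb U(u)-u=O_*(n^{-1/2})$ and, for $|z|\le g$,

$$\mathbb U(u+z)-\mathbb U(u)-z=O_*(\rho).$$

Since $q$ is bounded and Lipschitz, $\xi=O_*(n^{-1/2})$ and $\xi(u+z)-\xi(u)=O_*(\rho+gn^{-1/2})=O_*(\rho)$. Using $\int L=1$, $\int L'=0$ and (3.3), we conclude that on $\mathcal U$

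$$Q_n-\hat Q=O_*(\rho),\qquad \hat Q-Q=O_*(n^{-1/2}),\qquad \hat Q'-q=O_*(m^{-1/2}).$$

Substituting $y=\hat Q(u)$ in (3.6) gives

$$S=\int_{\mathcal U}\kappa(\hat Q)\hat Q'\{r(Q_n)-r(\hat Q)\}\,du=\int\chi_0(Q_n-\hat Q)+O_*\big(R\rho(m^{-1/2}+n^{-1/2}h^{-1})\big).$$

The remainder has second moment at most $CR^2n^{-2}(1+gh^{-2})\le CR^2/(nhm)$.

The main term equals $\int\phi\,Q_n$ with $\phi=\chi_0-L_g*\chi_0$, and $\int|\phi|\le CR$. We have

$$Q_n=Q+q(\mathbb U-u)+O_*(n^{-1}),\qquad Cov(\mathbb U(u),\mathbb U(u'))=\frac{\min(u,u')-uu'}n+O(n^{-2}).$$

Hence

$$Var\int\phi\,Q_n\le\frac Cn\int_0^1\Big(\int_z^1\phi q\Big)^2dz+\frac{CR^2}{n^2}.$$

By (3.2), $\phi$ is the derivative of $\phi_1=g(L_1)_g*\chi_0$. This function is supported on an interval of length $O(h)$ and is bounded by $Cg\,\omega_{k_s-1}(\chi_0)$. Since

$$\int_z^1\phi q=-\phi_1(z)q(z)-\int_z^1\phi_1q',$$

the outer integral above is at most $C\int\phi_1^2$. This proves the lemma. □

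### A.3 On the Fisher information of the mixture

**Lemma 4:** *Consider the mixture in the proof of Proposition 3, and condition on $N$ design points falling into $I$. Write $\varphi=\varphi_I$ and $[\phi]=g^{-1}\int_I\phi$. The Fisher information about $\zeta$ in these $N$ observations is at most*

$$N[\psi^2]+2\tau'Nab\,[\psi\varphi^2]+C|\tau'|Nab^2h^k(N^{1/2}+Na)+4\tau'^2N^2a^2b^2 .$$

**Proof of Lemma 4:** Label these observations in random order. Write $\psi_i=\psi(T_i)$, $\varphi_i=\varphi(T_i)$ and $Z_i=Y_i-\zeta\psi_i$. Let $E_0$ refer to the distribution under which the $T_i$ are uniform on $I$, the $Z_i$ are standard normal, and all are independent. Given the signs $(\lambda,\mu)$, the density with respect to this distribution is $A_\lambda B_\mu$, where

$$A_\lambda=\prod_i(1+a\lambda\varphi_i),\qquad B_\mu=\exp\Big(b\mu\sum\varphi_iZ_i-\frac{b^2}2\sum\varphi_i^2\Big).$$

Put $A^e=(A_++A_-)/2$ and $A^o=(A_+-A_-)/2$, and define $B^e,B^o$ likewise. The mixture has density

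$$\Gamma=A^eB^e+\tau A^oB^o\ge A^eB^e/2.$$

Differentiating the Lebesgue density of the pairs $(T_i,Y_i)$ with respect to $\zeta$ gives the score

$$E(X\,|\,\text{data})+\tau'\,\Xi,\qquad X=\sum\psi_i\varepsilon_i,\qquad \Xi=A^oB^o/\Gamma .$$

The information is thus at most $EX^2+2\tau'E(X\Xi)+\tau'^2E\,\Xi^2$. Since $E\lambda=0$, we have $EX^2=N[\psi^2]$.

To bound $E\,\Xi^2$, note that $(A^o)^2/A^e\le(\sqrt{A_+}-\sqrt{A_-})^2$, and likewise for $B$. Squared Hellinger distances are subadditive over products. This gives

$$E_0\{(A^o)^2/A^e\}\le2Na^2,\qquad E_0\{(B^o)^2/B^e\,|\,T_1,\dots,T_N\}\le Nb^2 .$$

Therefore $E\,\Xi^2=E_0\{(A^oB^o)^2/\Gamma\}\le4N^2a^2b^2$.

For the mixed term write $X=\sum\psi_iZ_i-b\mu\sum\psi_i\varphi_i$. The first part contributes exactly

$$E_0\Big(A^oB^o\sum\psi_iZ_i\Big)=b\,E_0\Big(A^o\sum\psi_i\varphi_i\Big)=Nab\,[\psi\varphi^2].$$

Given $\lambda$, the variables $\psi_i\varphi_i$ are independent and bounded by $Ch^k$. Their mean is $O(ah^k)$, because $\int\psi\varphi=0$. Hence $E(\sum\psi_i\varphi_i)^2\le Ch^{2k}(N+N^2a^2)$. By the Cauchy–Schwarz inequality, the second part contributes at most $CNab^2h^k(N^{1/2}+Na)$ in absolute value. □
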